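# Last-Layer Expected Eligibility Traces: An Obstruction to Convergence and an Error Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Expected eligibility traces have been combined with neural networks by using them in the last layer only, while lower layers keep instantaneous traces. With fixed features, the last layer has the fixed point of a temporal-difference method with a shorter trace. This suggests that the worst outcome is the bias of TD(0). We show that learned features behave differently, already in on-policy prediction with plain stochastic updates.

First, consider ReLU or linear networks whose last hidden layer is fully connected. On almost every finite Markov reward process, their parameters can converge only to a perfect fit or to a constant prediction. Second, we construct a partially observed problem on which suitably initialised TD(0) and TD($\lambda$) keep squared error $O(\varepsilon^2)$ forever, while last-layer expected traces have long-run mean squared error $\Omega(\varepsilon)$. This bound is for linear networks of fixed depth with exact expected traces. It holds for every width, initialisation and constant step size. Third, for a rank-one initialisation, small steps and suitable reward noise, the squared error is approximately $L\varepsilon$ with $L$ hidden layers. In that setting, step sizes $j^{-p}$ keep the floor if $p<1/(L+1)$, and remove it with high probability if $1/(L+1)<p\le1$.

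&nbsp;

Eligibility traces assign credit for a prediction error to the states that preceded it (Sutton 1988). Van Hasselt et al. (2021) proposed replacing the trace with a learned estimate of its conditional expectation, an idea related to the source traces of Pitis (2018). With Markov states and exact expectations, this preserves the mean update and does not increase its variance. With fixed features and a linear trace model, their Proposition 4 identifies the fixed point as that of TD(0), or of TD($\lambda\eta$) for mixture traces.

For deep networks they use the linear algorithm in the last layer, the *head*. The representation, or *body*, is trained with ordinary traces. Later work has also used expected traces with deep networks (Chelu et al. 2022; Bailey and Mattar 2022), but we know of no analysis of this combination. One might hope that it has a fixed point too, with an error between those of TD(0) and TD($\lambda$). We show that both hopes fail.

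Here is the intuition. Suppose a prediction $u=ab$ is the product of a head weight $a$ and a body weight $b$. The body aims at the TD($\lambda$) value $1$, while the head aims at the TD(0) value $1+\varepsilon$. The head keeps growing, and the body shrinks to compensate. The gradient for the body is proportional to $a$, so its effective step size grows as well. The drift ends only when $\mathbb E[u]=1$ and $\mathbb E[u(1+\varepsilon-u)]=0$ hold together, which requires $u$ to have variance $\varepsilon$. A squared bias of $\varepsilon^2$ has become a variance of $\varepsilon$, however small the nominal step size.

We make this precise in three steps. Proposition 1 shows that the conflict between head and body is generic. Proposition 2 proves the error floor for deep linear networks on an explicit problem. Proposition 3 computes its size for one initialisation. Non-linear TD can itself diverge with specially built approximators (Tsitsiklis and Van Roy 1997; Brandfonbrener and Bruna 2020). Our example uses a standard architecture, on which both constituent algorithms behave well.

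## Background

We consider prediction under a fixed policy. A Markov reward process has $n\ge2$ states, transition matrix $P$, bounded rewards with mean vector $r$, and discount $\gamma\in(0,1)$. Its value is $v_\pi=(I-\gamma P)^{-1}r$. When $P$ has positive entries, $D$ denotes the diagonal matrix of stationary probabilities. Recall that $P$ is a non-expansion in the $D$-weighted Euclidean norm.

Each state emits an observation, and a network predicts
$$v(s)=w^\top x_\xi(s),$$
where the features $x_\xi(s)$ depend on $s$ through that observation. We write $x_t=x_{\xi_t}(S_t)$ and $\delta_t=R_{t+1}+\gamma v_t(S_{t+1})-v_t(S_t)$. Throughout, $\lambda\in(0,1]$ and $c=\gamma\lambda$. TD($\lambda$) updates all parameters with the traces
$$e^w_t=c\,e^w_{t-1}+x_t,\qquad e^\xi_t=c\,e^\xi_{t-1}+\nabla_\xi v_t(S_t).$$
Unmarked norms are Euclidean or Frobenius, and $C$ denotes an absolute constant that may change from line to line.

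## Expected traces in the last layer

The deep algorithm of van Hasselt et al. (2021), written with their mixture parameter $\eta\in[0,1)$, is
$$
\begin{aligned}
y_t&=(1-\eta)\Theta_tx_t+\eta\,(c\,y_{t-1}+x_t),\\
w_{t+1}&=w_t+\alpha_t\delta_t\,y_t,\\
\xi_{t+1}&=\xi_t+\alpha_t\delta_t\,e^\xi_t,\\
\Theta_{t+1}&=\Theta_t+\beta_t(\tilde e_t-\Theta_tx_t)\,x_t^\top .
\end{aligned}\tag{1}
$$
The regression target $\tilde e_t$ is either the instantaneous trace $e^w_t$ or the bootstrapped trace $x_t+c\,y_{t-1}$. Our results cover both. We call (1) *last-layer ET*. The excluded value $\eta=1$ would give TD($\lambda$).

We use two properties of the network.

* It is **piecewise polynomial** if, for each $s$, the map $\xi\mapsto x_\xi(s)$ is continuous and parameter space splits into finitely many semialgebraic regions with the following property. On each region the map equals a polynomial map, whose gradient is the one the algorithm uses there.
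* It is **rescalable** if each feature $i$ is either a fixed constant or has its own parameter block $\xi_i$. In the latter case, in each of the polynomial maps above, component $i$ is linear in $\xi_i$ and the other components do not depend on $\xi_i$.

Networks built from affine, convolutional, ReLU and max-pooling layers are piecewise polynomial under automatic differentiation. They are rescalable if the last hidden layer is fully connected with ReLU or identity activation. The block $\xi_i$ consists of the incoming weights and bias of unit $i$.

## Theoretical analysis

### Where learning can stop

Suppose the parameters converge. Let $X$ be the limiting feature matrix, with one row per state, and let $v=Xw$. Define
$$
\bar\delta=r+\gamma Pv-v,\qquad g=D(I-cP)^{-1}\bar\delta,\qquad Q=D^{-1}P^\top D .
$$
Thus $g$ is the weighted TD($\lambda$) residual and $Q$ is the time-reversed chain. Put
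$$K(Q)=(I-cQ)(I-c\eta Q)^{-1}.$$

**Lemma 1.** *Fix the observations and a rescalable, piecewise polynomial network. There is a countable family of smooth submanifolds of $\mathbb R^n$, independent of $P$ and $r$, with the following property. Let $P$ have positive entries, and let $\alpha_t,\beta_t$ be positive, non-increasing and not summable. Almost surely, if $(w_t,\xi_t,\Theta_t)$ converges, then*

1. *$g^\top K(Q)\,v=0$;*
2. *$v$ lies on a manifold of the family, and $g$ is normal to that manifold at $v$.*

*Proof.* See the appendix. ∎

**Proposition 1.** *Fix $\gamma\in(0,1)$, $\lambda\in(0,1]$, $\eta\in[0,1)$, the observations, and a rescalable, piecewise polynomial network. For Lebesgue-almost every $(P,r)$, the following holds for every initialisation and all positive, non-increasing, non-summable step sizes. Almost surely, if $(w_t,\xi_t,\Theta_t)$ converges, then the limiting prediction is either $v_\pi$ or constant across states.*

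*Proof.* Almost every stochastic matrix has positive entries. Let $\mathcal P$ be the manifold of such matrices. If $g=0$, then $\bar\delta=0$ and $v=v_\pi$. It remains to exclude limits with $g\ne0$ and $v$ non-constant.

Fix such a pair $(v,g)$. Choose $s$ with $g_s\neq0$ and $s'$ with $v_{s'}\ne v_s$. Let $Q'$ send $s$ to $s'$ and leave every other state in place. The derivative of $Q\mapsto g^\top K(Q)v$ at $Q=I$, in the direction $Q'-I$, is
$$-\frac{c(1-\eta)}{(1-c\eta)^2}\;g_s\,(v_{s'}-v_s)\ne0 .$$
This function is analytic on a neighbourhood of the stochastic matrices and is not identically zero on them. Its zeros therefore form a null set. Time reversal is a diffeomorphism of $\mathcal P$, so condition 1 of Lemma 1 holds only for a null set of $P$.

Now take a manifold from Lemma 1, and let $\mathcal N$ be its normal bundle, the set of pairs $(v,g)$ satisfying condition 2. Whatever the dimension of the manifold, $\mathcal N$ has dimension $n$. By Fubini's theorem, the triples $(P,v,g)\in\mathcal P\times\mathcal N$ with $g\ne0$, $v$ non-constant and $g^\top K(Q)v=0$ form a null set.

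A triple determines the problem through the smooth map
$$(P,v,g)\longmapsto\big(P,\;(I-\gamma P)v+(I-cP)D^{-1}g\big)=(P,r).$$
Its domain and codomain have the same dimension, so it maps null sets to null sets. A countable union over the family completes the proof. ∎

**Interpretation.** Function approximation is meant for problems that cannot be fitted exactly. If two states share an observation, or the network has fewer parameters than there are states, then almost no $v_\pi$ is representable. In that case last-layer ET cannot converge to any non-constant prediction.

The reason is that a rescalable body can imitate the head. Its stationarity already imposes the equations of TD($\lambda$), and the head adds one too many. When $\eta=1$ or $\lambda=0$ we have $K(Q)=I$, and the extra equation becomes redundant. The proposition concerns parameters, so we next ask what happens to predictions.

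### A cue and a gap

Fix $0<\varepsilon\le\sigma\le1$. Each episode has two steps.

1. The agent observes a cue $\phi$, uniform on $[-1,1]$, and receives reward $(1+\varepsilon)\phi$.
2. It observes $0$ and receives reward $(\sigma\zeta-\varepsilon)\phi/c$, where $\zeta=\pm1$ is an independent fair coin. The episode then ends and the traces are reset.

We use a linear network with $L\ge1$ hidden layers of arbitrary widths and no biases. On observation $o$ it predicts $u\,o$, where
$$u=w^\top W_L\cdots W_1 .$$
The TD($\lambda$) solution is $u=1$ and the TD(0) solution is $u=1+\varepsilon$. We measure the error by $\Delta=1-u$. The true cue values have slope $1+\varepsilon-\varepsilon/\lambda$, so $\Delta$ is the true slope error for $\lambda=1$ and is within $\varepsilon/\lambda$ of it otherwise.

**From here on we take $\eta=0$ and $\Theta_0=I$.** This makes the trace model exact. At the cue, $e^w=x$. At the gap, the mean of $e^w$ given the observation is zero by symmetry, and $x$ is zero too. The update of $\Theta$ vanishes at both steps, so $\Theta=I$ forever, for every $\beta$.

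Episode $j=0,1,\dots$ uses the step size $\alpha_j=\alpha(j+1)^{-p}$. Primes denote values after one episode. Adding the two online updates in (1) gives
$$
\begin{aligned}
w'&=w+\alpha_j\delta^w\nabla_wu, & \delta^w&=\phi^2(\Delta+\varepsilon),\\
W_\ell'&=W_\ell+\alpha_j\delta^\xi\nabla_{W_\ell}u, & \delta^\xi&=\phi^2(\Delta+\sigma\zeta),
\end{aligned}\tag{2}
$$
with gradients taken at the start of the episode. TD($\lambda$) uses $\delta^\xi$ in every layer, and TD(0) uses $\delta^w$ in every layer. Note that $\mathbb E\phi^2=1/3$ and $\mathbb E\phi^4=1/5$.

We study
$$\mathcal E_T=\frac{\sum_{j<T}\alpha_j\Delta_j^2}{\sum_{j<T}\alpha_j},$$
which is the ordinary time average when the step size is constant.

### An error floor

Define the effective step sizes and the imbalance between head and body:
$$
\kappa^w=\alpha_j\|\nabla_wu\|^2,\qquad
\kappa=\alpha_j\sum_{\ell=1}^L\|\nabla_{W_\ell}u\|^2,\qquad
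J=\|w\|^2-\frac1L\sum_{\ell=1}^L\|W_\ell\|^2 .
$$
Since $u$ is linear in each layer, the inner product of a layer with its gradient equals $u$. Squaring (2) therefore gives the exact identity
$$
J'-J=\alpha_j\Big[\,2u\phi^2(\varepsilon-\sigma\zeta)+\kappa^w(\delta^w)^2-\frac{\kappa}{L}(\delta^\xi)^2\Big].\tag{3}
$$
While $u\approx1$, the first term pushes $J$ upward on average, and only the last term can oppose it. The next lemma ties both that term and the size of the head to the prediction error.

**Lemma 2.** *For any current weights, let $\nu\ge0$ be defined by $\nu^2=\mathbb E[(\Delta')^2]$. Then*
$$
\kappa\,(|\Delta|+\sigma)\le CL^3\nu
\qquad\text{and}\qquad
\|w\|\,|u|^{L-1}\le\Big(\frac{\kappa}{\alpha_jL}\Big)^{L/2}.
$$

*Proof.* For fixed $\zeta$, the new error $\Delta'$ is a polynomial $h_\zeta(\phi)$ of degree at most $2L+2$, and $\mathbb E h_\zeta(\phi)^2\le2\nu^2$. Its coefficient of $\phi^2$ is
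$$-\big[\kappa^w(\Delta+\varepsilon)+\kappa(\Delta+\sigma\zeta)\big].$$
Expand $h_\zeta$ in the orthonormal Legendre basis $\sqrt{2k+1}\,P_k$. Legendre's equation gives $|P_k''(0)|=k(k+1)|P_k(0)|\le k(k+1)$. By Cauchy–Schwarz, the coefficient above is at most $CL^3\nu$ in absolute value.

Subtracting the coefficients for $\zeta=\pm1$ gives $\kappa\sigma\le CL^3\nu$. Averaging them gives $|\kappa^w(\Delta+\varepsilon)+\kappa\Delta|\le CL^3\nu$. If $|\Delta|>\sigma$, then $\Delta$ and $\Delta+\varepsilon$ have the same sign, so $\kappa|\Delta|\le CL^3\nu$. Otherwise $\kappa|\Delta|\le\kappa\sigma$. This proves the first inequality.

For the second, let $f_0=1$ and $f_\ell=W_\ell f_{\ell-1}$, and let $q_L=w$ and $q_{\ell-1}=W_\ell^\top q_\ell$. Then $u=q_\ell^\top f_\ell$ and $\nabla_{W_\ell}u=q_\ell f_{\ell-1}^\top$. Hence
$$
\prod_{\ell=1}^L\|\nabla_{W_\ell}u\|=\|w\|\prod_{\ell=1}^{L-1}\|q_\ell\|\,\|f_\ell\|\ge\|w\|\,|u|^{L-1}.
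$$
The inequality of arithmetic and geometric means finishes the proof. ∎

**Proposition 2.** *There is an absolute constant $c_0>0$ such that the following holds on the cue-and-gap problem. For every depth $L$, all widths, all initial weights, every $\alpha>0$ and every $0\le p<1/(L+1)$, last-layer ET satisfies*
$$
\mathbb E[\mathcal E_T]\;\ge\;c_0\min\Big\{\frac{\varepsilon}{L^2},\;\frac{\varepsilon^2}{L^4\sigma^2}\Big\}
$$
*for all sufficiently large $T$.*

*Proof.* Put $A=\sum_{j<T}\alpha_j$ and $e^2=\mathbb E[\mathcal E_T]$. Suppose the bound fails at $T$. We derive a contradiction when $T$ is large, taking $c_0\le1/96$.

Since $\alpha_j\le2\alpha_{j+1}$, Markov's inequality shows that with probability at least $1/2$,
$$\sum_{j\le T-2}\alpha_j(\Delta_j^2+\nu_j^2)\le6Ae^2.\tag{4}$$
The martingale
$$M_k=\sum_{j<k}2\alpha_ju_j\big[\phi_j^2(\varepsilon-\sigma\zeta_j)-\varepsilon/3\big]$$
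satisfies $\mathbb EM_T^2\le16\sum_{j<T}\alpha_j^2\,\mathbb Eu_j^2\le64\alpha A$. By the maximal inequality, $\max_{k\le T}|M_k|\le16\sqrt{\alpha A}$ with probability at least $3/4$. Fix a run on which both events occur.

For large $T$, the indices $k\le T-2$ with $\sum_{j<k}\alpha_j\ge A/2$ carry total step size at least $A/4$. By (4), one of them satisfies $\Delta_k^2+\nu_k^2\le24e^2\le1/4$. At this index $u_k\ge1/2$. Lemma 2 then gives $\kappa_k\le CL^3/\sigma$, and hence
$$J_k\le\|w_k\|^2\le C_{L,\sigma}\,\alpha_T^{-L},\tag{5}$$
where $C_{L,\sigma}$ depends only on $L$ and $\sigma$.

We now bound $J_k$ from below. By (4), Cauchy–Schwarz and Lemma 2,
$$\sum_{j<k}\alpha_ju_j\ge A/2-\sqrt6\,Ae\ge A/4,$$
$$\sum_{j<k}\alpha_j\kappa_j(\delta^\xi_j)^2\le CL^3\sum_{j<k}\alpha_j\nu_j(|\Delta_j|+\sigma)\le CL^3A\,(e^2+\sigma e).$$
Summing (3) and dropping its non-negative middle term gives
$$J_k-J_0\ge\frac{\varepsilon A}{6}-CL^2A\,(e^2+\sigma e)-16\sqrt{\alpha A}.$$
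By assumption, $L^2(e^2+\sigma e)\le(c_0+\sqrt{c_0})\varepsilon$. For a small enough absolute $c_0$, it follows that
$$J_k-J_0\ge\varepsilon A/12-16\sqrt{\alpha A}.$$
The right side grows like $T^{1-p}$, while the bound (5) grows like $T^{pL}$. Since $pL<1-p$, these are incompatible for large $T$. ∎

**Interpretation.** Take $\sigma=\varepsilon\le1/L^2$. For fixed $c$, every reward is then within $O(\varepsilon)$ of its value in a noiseless problem with no delayed reward. Yet the root mean squared error is at least of order $\sqrt\varepsilon/L$.

Proposition 2 assumes nothing about stability or boundedness. A better observation-based trace model cannot help, because the model is already exact. Separate constant step sizes for head and body cannot help either. Replacing $w$ by $kw$ and each $W_\ell$ by $k^{-1/L}W_\ell$, for a suitable $k>0$, reduces that case to a common step size and a different initialisation.

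### The size of the floor

To compare the algorithms, we start them at the TD($\lambda$) solution. The *unit initialisation* is
$$W_1=n_1,\qquad W_\ell=n_\ell n_{\ell-1}^\top\quad(\ell\ge2),\qquad w=n_L,$$
for arbitrary unit vectors $n_\ell$.

**Proposition 3.** *On the cue-and-gap problem, fix $L$ and $0<\varepsilon\le\sigma\le1/20$, and use the unit initialisation.*

*(a) With a constant step size $\alpha\le1/(2L+2)$, both TD($\lambda$) and TD(0) satisfy $|\Delta_j|\le2\sigma$ for all $j$. As $\alpha\to0$ and $\alpha T\to\infty$, the error $\mathcal E_T$ tends in probability to $0$ for TD($\lambda$) and to $\varepsilon^2$ for TD(0).*

*For the remaining parts, suppose also that $\varepsilon\le\sigma^2/(100L)$.*

*(b) Let the step size be constant and $T=\lceil\alpha^{-m}\rceil$, for a fixed $m>L+1$. With probability tending to one as $\alpha\to0$, last-layer ET satisfies*
$$|\mathcal E_T-L\varepsilon|\le C\sigma\,L\varepsilon .$$

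*(c) Let $1/(L+1)<p\le1$. With probability tending to one as $\alpha\to0$, a run of last-layer ET satisfies both $\mathcal E_T\to0$ and $\|w_T\|\to\infty$ as $T\to\infty$.*

*Proof.* See the appendix. ∎

**Interpretation.** With $\sigma=\varepsilon$, part (a) bounds the squared errors of both TD methods by $4\varepsilon^2$ forever. By Proposition 2, last-layer ET is worse by a factor that diverges as $\varepsilon\to0$. No constant-step guarantee for the deep algorithm can therefore bound its error by a constant multiple of the worse of the two TD errors.

Part (b) shows that depth can amplify the effect. Fix a small absolute $\sigma$ and take $\varepsilon=\sigma^2/(100L)$. TD(0) then has squared error $O(L^{-2})$, while last-layer ET has an error bounded away from zero uniformly in $L$.

Part (c) shows that the exponent $1/(L+1)$ in Proposition 2 cannot be raised. Faster decay rescues the predictions in this example, but the weights diverge.

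## Discussion and extensions

### Non-linear activations

Proposition 3 also holds for bias-free ReLU networks of any width, if the cue is uniform on $[0,1]$ and the vectors $n_\ell$ have positive entries. Throughout the proof all units remain active at the cue, so the recursion is still (2). In this variant $\Theta$ stays equal to $I$, although it no longer gives the exact conditional expectation at the gap. We have not proved Proposition 2 for ReLU networks.

### Relation to balance between layers

Gradient flow conserves differences between the squared norms of homogeneous layers (Saxe, McClelland, and Ganguli 2014; Du, Hu, and Lee 2018). Finite steps and noise break such laws at second order in the step size (Kunin et al. 2021; Ziyin, Li, and Ueda 2023). Identity (3) is the same calculation with an additional first-order term, caused by the disagreement between layers. Balancing that term against the second-order ones is what makes the floor independent of $\alpha$.

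The averaging of one-step identities in Proposition 3 follows the fluctuation–dissipation approach of Yaida (2019). Effective step sizes are also known to adjust themselves in normalised networks with weight decay (Li, Lyu, and Arora 2020), and at the edge of stability (Cohen et al. 2021). In our example the adjustment is caused by the trace, since neither TD method exhibits it.

Counting dimensions of normal bundles, as in Proposition 1, is classical (Milnor 1963). Treating the kinks of automatic differentiation by stratification follows Bolte and Pauwels (2020).

### Separate heads

The conflict arises because one head both makes the prediction and transmits errors to the body. One can instead give the body its own TD($\lambda$) head, and stop gradients from the expected-trace head, as in the two-timescale networks of Chung et al. (2019). The body then follows ordinary TD($\lambda$). At any of its fixed points, the linear fixed-point result of van Hasselt et al. (2021) applies to the second head. This removes the obstruction, although it does not by itself prove convergence.

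### Limits of the analysis

The Atari experiments of van Hasselt et al. (2021) involve control and Adam-style updates, which we do not analyse. Our results also concern long runs: Proposition 3(b) averages over more than $\alpha^{-(L+1)}$ episodes. They are compatible with expected traces speeding up early learning. The best dependence on $L$ in Proposition 2 and the boundary case $p=1/(L+1)$ remain open.

## Conclusion

The fixed-point result for linear expected traces does not extend to the last-layer algorithm with rescalable, piecewise polynomial networks. On almost every finite problem, its only possible limits are exact or constant. On an explicit problem with linear networks, it turns a squared TD(0) bias of $\varepsilon^2$ into a squared error of order at least $\varepsilon$ at each fixed depth, for every constant step size. Stronger guarantees will require a change to the algorithm, or to the way its head and body are coupled.

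## Appendix

### Proof of Lemma 1

**The manifolds.** Write $\theta=(w,\xi)$, and let $F(\theta)\in\mathbb R^n$ be the vector of predictions. We use the standard fact that every semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds (Bochnak, Coste, and Roy 1998, Section 2.9).

Partition parameter space according to which coordinates of $w$ vanish, and which closures of polynomial regions contain $\xi$. Split each cell into manifolds as above. By continuity, $F$ agrees with a polynomial map on each of them. The points of a manifold at which the restriction of $F$ has less than maximal rank form a semialgebraic set of lower dimension. Split off this set and repeat.

We obtain finitely many manifolds $\mathcal M$, on each of which $F$ is smooth and has constant rank. By the constant rank theorem, each $\mathcal M$ is covered by countably many open pieces whose images are submanifolds of $\mathbb R^n$, with tangent spaces $dF(T_\theta\mathcal M)$. These images form the family in the lemma.

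If $\theta_t\to\theta\in\mathcal M$ and $\tau$ is tangent to $\mathcal M$ at $\theta$, then
$$\tau^\top\nabla_\theta v_t(s)\to(dF\,\tau)_s\qquad\text{for every }s.\tag{6}$$
Indeed, for large $t$ the point $\theta_t$ lies in a region whose closure contains $\theta$, and hence contains $\mathcal M$. The polynomial of that region agrees with $F_s$ on $\mathcal M$, so it has the same derivative along $\tau$. There are finitely many such polynomials, and their gradients are continuous.

**Time averages.** Almost surely, for all convergent sequences $f_t\to f$ and $v_t\to v$ in $\mathbb R^n$, and for $b\in\{c,c\eta\}$,
$$
\frac1T\sum_{t<T}\delta_t\sum_{k\le t}b^kf_{t-k}(S_{t-k})\;\longrightarrow\;f^\top D(I-bP)^{-1}\bar\delta.\tag{7}
$$
For constant sequences, apply the ergodic theorem at each lag and bound the geometric tail. The expression is linear in $f$ and affine in $v$, so one null set serves for all of them. Passing to convergent sequences changes each summand by $o(1)$. The same argument gives the averages of traces multiplied by $x_t^\top$.

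Suppose a sequence $U_t$ has time average $U$. Summation by parts gives $\sum_{t<T}\alpha_tU_t/\sum_{t<T}\alpha_t\to U$, because the step sizes are non-increasing and not summable. So $U=0$ if $\sum_t\alpha_tU_t$ converges. The same holds with $\beta_t$. Thus, when the parameters converge, every linear function of the update direction that has a time average has average zero.

**The head.** Let $B=(1-\eta)\Theta+\eta I$ at the limit. Then
$$y_t=B\sum_{k\le t}(c\eta)^kx_{t-k}+o(1).$$
Setting the average update of $\Theta$ to zero and rearranging gives
$$B\,X^\top DH_1X=X^\top DH_2X,$$
where
$$
(H_1,H_2)=
\begin{cases}
\big(I,\;(1-\eta)(I-cP)^{-1}+\eta I\big) & \text{for the instantaneous target},\\[2pt]
\big(I-(1-\eta)cP(I-c\eta P)^{-1},\;I\big) & \text{for the bootstrapped target}.
\end{cases}
$$
In both cases $f^\top DH_if>0$ for all $f\ne0$. For $(I-cP)^{-1}$, this follows by substituting $f=(I-cP)h$. For the bootstrapped $H_1$, it follows from $(1-\eta)c/(1-c\eta)<1$.

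Each matrix $X^\top DH_iX$ therefore has the same kernel as $X$ and the same range as $X^\top$. Consequently $B$ is injective on the range of $X^\top$.

By (7), the average head update is $BX^\top D(I-c\eta P)^{-1}\bar\delta$. It vanishes, so
$$X^\top D(I-c\eta P)^{-1}\bar\delta=0.$$
Substituting $\bar\delta=(I-cP)D^{-1}g$ and transposing gives
$$g^\top K(Q)X=0.\tag{8}$$
Multiplying by $w$ proves condition 1.

**The body.** By (7), if a direction $\tau_\xi$ satisfies $\tau_\xi^\top\nabla_\xi v_t(s)\to f(s)$ for all $s$, then $g^\top f=0$.

First let $\tau_\xi$ equal the limiting $\xi_i$ on block $i$, and zero elsewhere. Rescalability gives $f=w_iX_i$, where $X_i$ is column $i$ of $X$. Hence $g^\top X_i=0$ whenever $w_i\neq0$. For a constant feature, the same conclusion follows from (8), because $K(Q)\mathbf 1=\frac{1-c}{1-c\eta}\mathbf 1$.

Now let $\tau=(\tau_w,\tau_\xi)$ be tangent to the manifold $\mathcal M$ containing the limit. By (6), we may take $f=dF\,\tau-X\tau_w$. The vector $\tau_w$ vanishes wherever $w$ does, so $g^\top X\tau_w=0$. Thus $g^\top dF\,\tau=0$, which is condition 2. ∎

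### Proof of Proposition 3

Under (2), the weights keep the form $w=a\,n_L$, $W_1=b\,n_1$ and $W_\ell=b\,n_\ell n_{\ell-1}^\top$, with $a_0=b_0=1$. Thus
$$u=ab^L,\qquad\kappa^w=\frac{\alpha_ju^2}{a^2},\qquad\kappa=\frac{L\alpha_ju^2}{b^2},\qquad J=a^2-b^2,$$
$$u'=u\Big(1+\frac{\kappa^w\delta^w}{u}\Big)\Big(1+\frac{\kappa\,\delta^\xi}{Lu}\Big)^L.\tag{9}$$
The two brackets are $a'/a$ and $b'/b$. All constants in $O(\cdot)$ below are absolute.

**Step 1: an invariant interval.** Suppose $|\Delta|\le2\sigma$ and $\kappa+\kappa^w\le1$, and put $\vartheta=\phi^2(\kappa+\kappa^w)\le1$. Then $u\in[0.9,1.1]$.

For all three algorithms, each multiplier has the form $\phi^2(\Delta+z)$ with $|z|\le\sigma$. The first-order terms of (9) therefore leave an error of size at most $(1-\vartheta)2\sigma+\vartheta\sigma$.

For the remainder we use
$$\Big|\prod_i(1+z_i)-1-\sum_iz_i\Big|\le\Big(\sum_i|z_i|\Big)^2\qquad\text{when }\sum_i|z_i|\le1.$$
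Here $\sum_i|z_i|\le3\vartheta\sigma/u$, so the remainder in $u'$ is at most $10\vartheta^2\sigma^2\le\vartheta\sigma$. Hence $|\Delta'|\le2\sigma$, and $a$ and $b$ remain positive.

**Step 2: part (a).** For either TD method all layers use the same multiplier, so $a=b$ throughout. Then
$$\kappa+\kappa^w=(L+1)\alpha\,u^{2L/(L+1)}\in[\alpha,1],$$
and Step 1 applies at every episode.

Let $\Gamma=\Delta$ for TD($\lambda$) and $\Gamma=\Delta+\varepsilon$ for TD(0). By (9),
$$\mathbb E[(\Gamma')^2]\le(1-2\alpha/3)\,\Gamma^2+O(L^2\alpha^2).$$
The time average of $\mathbb E\Gamma_j^2$ is thus $O(L^2\alpha+1/(\alpha T))$. This proves (a).

**Step 3: drift of the imbalance.** From now on we consider last-layer ET with $\alpha$ sufficiently small. Define
$$\rho=L\alpha_j\,a^{2/L},\qquad\text{so that}\qquad\kappa=\rho\,u^{2-2/L}.$$
Stop the process when first $a<1/2$ or $\rho>1/2$. Before stopping, Step 1 applies, $b^2\le5$ and $\kappa^w\le5\alpha_j$. By (3), $|J'-J|\le\alpha_j$, and the conditional mean of $J'-J$ is $\alpha_j\mu$, where
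$$
\mu=\tfrac23\varepsilon u+\tfrac15\kappa^w(\Delta+\varepsilon)^2-\frac{\kappa}{5L}(\Delta^2+\sigma^2).\tag{10}
$$
Using $\sigma\le1/20$ and $\varepsilon\le\sigma^2/(100L)$, we obtain
$$\mu\ge\varepsilon/2\ \text{ if }\rho\le\varepsilon,\qquad\qquad\mu\le-\varepsilon\ \text{ if }\rho\ge1/4.\tag{11}$$

Let $N_j$ be the martingale part of the stopped $J_j$. Hoeffding's lemma with parameter $\varepsilon/(2\alpha)$, together with the maximal inequality for supermartingales, shows that for each fixed $i$,
$$|N_j-N_i|\le\frac\varepsilon4\sum_{i\le k<j}\alpha_k+\frac14\qquad\text{for all }j\ge i,\tag{12}$$
except with probability at most $2\exp(-\varepsilon/(8\alpha))$.

We also note that $J\ge-1/4$ implies $a\ge3/4$. Otherwise $b^2=(u/a)^{2/L}\ge1$, and then $J<-7/16$.

**Step 4: drift of the error.** Before stopping, (9) gives
$$\Delta'=\Delta-\kappa\delta^\xi+O\big((\kappa\delta^\xi)^2\big)+O(\alpha_j/a^2).$$
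Squaring,
$$(\Delta')^2=(\Delta-\kappa\delta^\xi)^2+O\big(\sigma(\kappa\delta^\xi)^2\big)+O(\alpha_j/a^2).$$
Moreover $\rho\ge\alpha_j/4$, the ratio $\kappa/\rho$ is $1+O(\sigma)$ and lies in $[0.81,1.21]$, and
$$\rho/\rho'=1+O\big(\alpha_j/a^2+p/(j+1)\big).$$
For $\Phi=\Delta^2/\rho$, it follows that
$$
\mathbb E[\Phi'-\Phi]=\frac\kappa\rho\Big[-\tfrac23\Delta^2+\tfrac15\big(1+O(\sigma)\big)\,\kappa\,(\Delta^2+\sigma^2)\Big]+O\Big(\frac1{a^2}+\frac{p}{(j+1)\rho}\Big).\tag{13}
$$
The same estimates bound the increments of $\Phi$ by $O(1+p/\alpha)$.

**Step 5: part (b).** Here $p=0$ and $T$ is polynomial in $1/\alpha$. With probability tending to one, (12) holds for every $i\le T$. We work on that event.

Let $G(z)=(z/(L\alpha))^L$, so that $a^2=G(\rho)$. By (11), the drift of $J$ is upward whenever $J\le G(\varepsilon)-5$, and downward whenever $J\ge G(1/4)$. Applying (12) from the most recent entry into either region gives
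$$
\min\{\varepsilon\alpha j/4,\;G(\varepsilon)-6\}-\tfrac14\;\le\;J_j\;\le\;G(1/4)+1
$$
for $j\le T$, up to and including the stopping time. Hence $a_j\ge3/4$ and $a_j^2\le G(1/4)+6<G(1/2)$. So the process does not stop by time $T$. Since $a_j^2\ge J_j$ and $\alpha T\to\infty$, the time average of $a_j^{-2}$ tends to zero.

Write $\langle\cdot\rangle$ for the average over $j<T$. We have $|J_T|\le G(1/2)=o(\alpha T)$, because $m>L+1$. Also $N_T/(\alpha T)\to0$ in probability. Therefore $\langle\mu\rangle\to0$, and (10) gives
$$\tfrac15\big\langle\kappa(\Delta^2+\sigma^2)\big\rangle=\tfrac23L\varepsilon\,\big(1+O(\sigma)\big)+o(1).$$
Similarly $\Phi_T=O(1/\alpha)=o(T)$, and the martingale part of the stopped $\Phi$ has bounded increments. Averaging (13) gives
$$\tfrac23\langle\Delta^2\rangle=\tfrac15\big(1+O(\sigma)\big)\big\langle\kappa(\Delta^2+\sigma^2)\big\rangle+o(1).$$
The $o(1)$ terms vanish in probability as $\alpha\to0$, with $L$, $\varepsilon$ and $\sigma$ fixed. Combining the two displays proves (b).

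**Step 6: part (c).** Up to stopping, $|J'-J|\le\alpha_j$ implies
$$\rho_j\le L\alpha_j\Big(6+\sum_{k<j}\alpha_k\Big)^{1/L}.$$
Since $p>1/(L+1)$, the right side tends to zero as $j\to\infty$. For small $\alpha$ it is at most $\varepsilon$ for every $j$. By (11), and by (12) with $i=0$, with probability tending to one,
$$J_j\ge\frac\varepsilon4\sum_{k<j}\alpha_k-\frac14$$
up to and including the stopping time. On this event the process never stops, $a_j\to\infty$, $\kappa_j\to0$ and $(j+1)\rho_j\to\infty$.

In particular $\Phi_T/T\to0$. For fixed $\alpha$, the martingale part of $\Phi$ has bounded increments and is almost surely $o(T)$. Averaging (13) therefore gives $\langle\Delta^2\rangle\to0$. Summation by parts turns this into $\mathcal E_T\to0$, and $\|w_T\|=a_T\to\infty$. ∎
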